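\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,hyperref}
\usepackage[most]{tcolorbox}
\newtcolorbox{bluebox}{colback=blue!3!white,colframe=blue!60!black}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hf}{\hat{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{A Sharp Stability Threshold for the Estimated Number of\\ Byzantine Clients in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust aggregator for $n$ clients is designed for an estimate $\hf$ of the number $f$ of Byzantine clients. Chen, Zhang and Huang showed that federated learning can diverge when $\hf<f$, whereas every $\hf\in[f,\frac n2)$ gives a bounded loss gap under the Polyak-{\L}ojasiewicz (P\L) condition. We determine how far this guarantee extends without that condition. Consider convex coercive losses, one gradient step per round, $f\ge1$ and dimension at least $n+2$. We prove that some aggregator of robustness degree $\hf$ always keeps the iterates bounded if and only if $2\hf+f<n$. At or above this threshold, every such aggregator can be made to drive the loss of every honest client to infinity. In particular, even an exact estimate fails when $f\ge n/3$. Below the threshold the usual aggregators still diverge, but a simple gated rule is stable in every dimension, even under underestimation. Its robustness coefficient has the optimal order at any fixed relative distance from the threshold. The proof rests on a dimension-free length bound for paths that follow a changing majority of convex functions. For nonconvex losses, every $\hf\ge1$ can cause divergence with no Byzantine client at all.
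\end{abstract}

\section{Introduction}
In federated learning \citep{mcmahan}, a server trains a model by combining updates from $n$ clients. If $f$ of them are Byzantine, the average is usually replaced by a robust aggregator, such as the coordinate-wise trimmed mean or median \citep{yin}, Krum \citep{blanchard}, or their compositions with nearest neighbor mixing (NNM) \citep{allouah}. Since the server does not know $f$, it chooses an aggregator that tolerates an estimated number $\hf$.

\citet{chen} analyzed this choice for the Federated Robust Averaging (FedRo) algorithm. They showed that some aggregators diverge when $\hf<f$. For $\hf\ge f$ they obtained tight error bounds proportional to $\frac{\hf}{n-f-\hf}$. These results suggest that a large estimate is safe and only costs accuracy. However, their bound on the loss requires the P{\L} condition. Without it they bound the average squared gradient norm, which can stay small while the loss grows without limit. Many convex objectives, including the unregularized logistic and Huber losses, are not globally P{\L}. This leads to the following question.
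\begin{bluebox}
\textit{\textbf{Q:} Without the P{\L} condition, for which pairs $(\hf,f)$ can an aggregator of robustness degree $\hf$ prevent federated learning from diverging?}
\end{bluebox}

\subsection{Our Contributions}
For nonconvex losses, no $\hf\ge1$ is safe. On a single instance with $f=0$, every robust aggregator sends every client's loss to infinity (Theorem \ref{thm:nonconvex}).

Our main result concerns convex losses. For $f\ge1$ and in high dimension, the answer is exactly
\[
2\hf+f<n.
\]
The impossibility half covers all robust aggregators, with no continuity or symmetry assumption (Theorem \ref{thm:lower}). Below the threshold, every translation-equivariant aggregator still fails against one Byzantine client (Theorem \ref{thm:necessary}). This includes the order-optimal rule Krum$\circ$NNM of \citet{chen}. We give a polynomial-time rule that is stable throughout the region, whether or not $\hf\ge f$. When $\hf\ge f$, it also yields a loss-gap bound that holds uniformly in the number of rounds (Theorem \ref{thm:upper}).

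\subsection{Related Works}
Error floors caused by heterogeneity were established by \citet{karimireddy} and \citet{allouah}, and \citet{yang} studied the cost of robustness when $f=0$. Recent works sharpen the coefficients of particular rules \citep{bareilles}, treat robust aggregation as an inexact gradient oracle \citep{gaucher}, and give tight stochastic bounds for stationarity and under the P{\L} condition \citep{ruan}. Our question is not decided by the robustness coefficient: two rules with coefficients of the same order can differ in whether they diverge. Section \ref{sec:summary} discusses other routes to bounded iterates.

\section{Preliminaries}
\textbf{Problem and Algorithm: } Throughout, $f$ and $\hf$ are integers in $[0,\frac n2)$. The honest clients form an unknown set $\cH\subset[n]$ of size $n-f$. The goal is to minimize $\ell_\cH=\frac1{|\cH|}\sum_{k\in\cH}\ell_k$ over $\R^d$, and $\ell^*$ denotes the minimum value. In round $t$ of FedRo, each honest client $k$ starts at $w_t$ and takes $H$ gradient steps of size $\gamma$ on $\ell_k$ to obtain $w_t^{(k)}$. Byzantine clients choose $w_t^{(k)}$ freely. For a fixed map $\cA:(\R^d)^n\to\R^d$, the server sets
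\[
w_{t+1}=w_t+\cA\big(\{w_t^{(k)}-w_t\}_{k=1}^n\big).
\]

\noindent\textbf{Robust Aggregators: } For $x_1,\ldots,x_n\in\R^d$ and nonempty $S\subset[n]$, write $\bar x_S$ for the mean over $S$, and $\sigma_S^2=\frac1{|S|}\sum_{k\in S}\|x_k-\bar x_S\|^2$.
\begin{definition}[\citealp{allouah}]
$\cA$ is $(\hf,\hat\kappa)$-robust if $\|\cA(x_1,\ldots,x_n)-\bar x_S\|^2\le\hat\kappa\sigma_S^2$ for all inputs and all $S$ of size $n-\hf$.
\end{definition}
In particular, if $n-\hf$ inputs coincide, then $\cA$ returns their common value. Put
\[
\kappa^*(f)=\frac{\hf}{n-f-\hf}.
\]
By Theorem 2 of \citet{chen}, an $(\hf,\hat\kappa)$-robust aggregator is $(f,\hat\kappa)$-robust for every $f\le\hf$, and for such $f$ it cannot be $(f,\kappa)$-robust with $\kappa<\kappa^*(f)$.

\medskip\noindent\textbf{Assumptions: } The following conditions concern the honest losses.
\begin{assum}[Coercivity]\label{as:coer}
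Each $\ell_k(w)\to+\infty$ as $\|w\|\to\infty$.
\end{assum}
\begin{assum}[Smoothness]\label{as:smooth}
Each $\nabla\ell_k$ is $L$-Lipschitz.
\end{assum}
\begin{assum}[Heterogeneity bound]\label{as:het}
$\frac1{|\cH|}\sum_{k\in\cH}\|\nabla\ell_k(w)-\nabla\ell_\cH(w)\|^2\le G^2$ for all $w$.
\end{assum}
\begin{assum}[Convexity]\label{as:cvx}
Each $\ell_k$ is convex.
\end{assum}
Assumptions \ref{as:coer}--\ref{as:het} imply those under which \citet{chen} bound the gradient norm. Coercivity excludes the trivial divergence in which the clients themselves prefer a model at infinity. If $H=1$, $\gamma\le1/L$ and $\cA$ is $(f,\kappa)$-robust, the usual descent inequality gives
\begin{equation}\label{eq:descent}
\ell_\cH(w_{t+1})\le\ell_\cH(w_t)-\frac\gamma2\|\nabla\ell_\cH(w_t)\|^2+\frac\gamma2\kappa G^2.
\end{equation}

\section{Stability Analysis for Nonconvex Losses}
\begin{thm}\label{thm:nonconvex}
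Let $\hf\ge1$, $f\ge0$ and $L,G>0$. There are losses on $\R$ satisfying Assumptions \ref{as:coer}--\ref{as:het}, and a strategy for the Byzantine clients if $f>0$, with the following property. For every $(\hf,\hat\kappa)$-robust aggregator, every $w_0$ and all $H,\gamma$ with $H\gamma\le1/L$,
\[
\ell_k(w_T)\ge\frac{\kappa^*(f)G^2}{8}\,H\gamma T-C\qquad\text{for all }k\in\cH,
\]
where $C$ does not depend on $T$.
\end{thm}
\noindent\textbf{Remark: } The loss grows for every client, although all but $\hf$ honest clients propose each step. The objecting minority rotates, as in the cycles of majority voting \citep{mckelvey}. For $H=1$ and $f\le\hf$, the rate has the optimal order, by Eq.~(\ref{eq:descent}) and Item \ref{it:robust} of Theorem \ref{thm:upper} with $\rho=0$. The proof is in Appendix \ref{app:nonconvex}.

\section{Stability Analysis for Convex Losses}
In this section $H=1$.
\begin{definition}
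$\cA$ is $f$-stable if there is $c>0$ such that, under Assumptions \ref{as:coer}--\ref{as:cvx} and with $\gamma\le c/L$, the iterates of FedRo are bounded for every $w_0$, every set of $f$ Byzantine clients and every strategy of theirs.
\end{definition}
By coercivity, bounded iterates are equivalent to a bounded loss gap.

\subsection{Divergence for Large Estimates ($2\hf+f\ge n$)}
\begin{thm}\label{thm:lower}
Let $f\ge1$, $2\hf+f\ge n$ and $d\ge n+2$. Fix any $(\hf,\hat\kappa)$-robust aggregator, any $L,G>0$, any $\gamma\in(0,1/L]$ and any $w_0$. There are a set $\cH$, losses satisfying Assumptions \ref{as:coer}--\ref{as:cvx} and a Byzantine strategy such that $\ell_k(w_T)\to+\infty$ for every $k\in\cH$.
\end{thm}
\noindent\textbf{Remark: } With an exact estimate, stability is lost at $f\ge n/3$, although the aggregation error stays bounded for all $f<n/2$. With the most cautious estimate $\hf=\lfloor\frac{n-1}2\rfloor$, two Byzantine clients suffice, and one suffices for odd $n$.

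\medskip\noindent\textbf{Proof Sketch of Theorem \ref{thm:lower}: } The honest clients form two groups with nearly opposite gradients. The Byzantine clients can complete either group to $n-\hf$ clients, so they can move the model back and forth. We perturb one group so that the aggregate must leave the span of the honest gradients for some choice of $\cH$. Each back-and-forth motion then gains a little distance in a direction along which all honest losses increase. An occasional short maneuver removes the drift in the other directions. See Appendix \ref{app:lower}.

\subsection{Stability for Small Estimates ($2\hf+f<n$)}
Two further obstacles restrict what a stable rule can look like. Call $\cA$ translation-equivariant if adding a vector to all inputs adds that vector to the output.
\begin{thm}\label{thm:necessary}
Let $f\ge1$ and let $\cA$ be $(\hf,\hat\kappa)$-robust. The conclusion of Theorem \ref{thm:lower} also holds, whatever the value of $2\hf+f$, in each of these cases:
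\begin{enumerate}
\item $\cA$ is translation-equivariant and $n\le(d+1)f$;
\item $\hat\kappa<\frac f{n-f}$.
\end{enumerate}
\end{thm}
Trimmed means, medians, Krum and their compositions with NNM are translation-equivariant. We give up this property by skipping the rounds in which the proposed update is small compared with the disagreement. Such dead zones are a classical remedy for parameter drift in adaptive control \citep{peterson}.
\begin{definition}[Gated mean]\label{def:gate}
Let $\mathcal N_k$ index the $n-\hf$ inputs nearest to $x_k$. Among $\mathcal N_1,\ldots,\mathcal N_n$, let $S^*$ have the smallest variance, with ties broken by index. Put $z=\bar x_{S^*}$ and $\sigma=\sigma_{S^*}$. For $\rho\ge0$, define
\[
\mathcal G_\rho(x_1,\ldots,x_n)=\begin{cases}z,&\|z\|^2\ge\rho\sigma^2,\\0,&\text{otherwise.}\end{cases}
\]
\end{definition}
Under Assumptions \ref{as:coer} and \ref{as:cvx}, there are $R>\|w_0\|$ and $\nu>0$ such that
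\begin{equation}\label{eq:inward}
\ip{\nabla\ell_k(w)}{w}\ge\nu\|w\|\qquad\text{for all }k\in\cH,\ \|w\|\ge R.
\end{equation}
Indeed, if $\ell_k\ge\ell_k(0)+1$ on the sphere of radius $R$, convexity allows $\nu=1/R$. Let $g_{\max}$ be the largest norm of an honest gradient on the ball of radius $R$, and put $\bar R=8Rg_{\max}/\nu$.
\begin{thm}\label{thm:upper}
For every $\zeta\in(0,\frac12]$ there are $C_\zeta>0$ and $c_\zeta\in(0,1]$, depending only on $\zeta$, such that the following hold in every dimension.
\begin{enumerate}
\item\label{it:robust} $\mathcal G_\rho$ is $(f',12\kappa^*(f')+4\rho)$-robust for every $f'\le\hf$, and it is $0$-stable.
\item\label{it:stable} If $f\ge1$, $2\hf+f\le(1-\zeta)n$ and $\rho\ge C_\zeta\frac{\hf+f}n$, then $\mathcal G_\rho$ is $f$-stable. More precisely, under Assumptions \ref{as:coer}--\ref{as:cvx} and with $\gamma\le c_\zeta/L$, we have $\|w_t\|\le\bar R$ for all $t$.
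\item\label{it:gap} If, in the setting of Item \ref{it:stable}, also $f\le\hf$ and $\rho=2C_\zeta\hf/n$, then for all $T$,
\[
\frac1T\sum_{t=0}^{T-1}[\ell_\cH(w_t)-\ell^*]\le2\bar R\sqrt{\frac{2[\ell_\cH(w_0)-\ell^*]}{\gamma T}+(12+8C_\zeta)\frac{\hf G^2}{n-f-\hf}}.
\]
\end{enumerate}
\end{thm}
\noindent\textbf{Remark: } Taking $\zeta=1/n$ covers every pair with $2\hf+f<n$, so the threshold in Theorem \ref{thm:lower} is exact. Item \ref{it:stable} allows $\hf<f$, and the choice $\rho=C_\zeta$ works for all $f$ in its range at once. For fixed $\zeta$, the smallest coefficient $\hat\kappa$ of an $f$-stable rule is $\Theta(\frac{\hf+f}n)$. The lower bound follows from Theorem \ref{thm:necessary} and $\hat\kappa\ge\kappa^*(\hf)$. Our proof gives a very large $C_\zeta$ and a very small $c_\zeta$, which are not meant as practical settings.

\subsection{Proof Sketch for Item \ref{it:stable} of Theorem \ref{thm:upper}}
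When the gate opens, the update is close to a gradient step for a strict majority of the honest losses, or of their averages over small groups. The majority changes over time, so there is no obvious function that decreases in every round. We use a geometric statement instead.
\begin{definition}\label{def:path}
Let $\{\psi_\omega\}$ be a finite family of differentiable convex functions on $\R^d$, with a probability distribution on $\omega$. Let $(y_t)_{t\in[0,\tau]}$ be a continuous path with finitely many linear pieces, right derivative $v_t$ and speed $r_t=\|v_t\|>0$. Say that $\omega$ \emph{supports} $t$ if
\[
\|\nabla\psi_\omega(y_t)+v_t\|\le\theta r_t.
\]
The path is a \emph{$(\zeta,\theta)$-path} if, for all $s,t\in[0,\tau)$, the $\omega$ that support both $s$ and $t$ have probability at least $\zeta$.
\end{definition}
\begin{lemma}[Length bound]\label{lem:length}
For every $\zeta\in(0,1]$ there are $\theta_0,C_1>0$, depending only on $\zeta$, such that every $(\zeta,\theta_0)$-path with $r_t\ge r_0/2$ for all $t$ has length at most $C_1$ times its diameter.
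\end{lemma}
Outside the ball of radius $R$, Eq.~(\ref{eq:inward}) lets the model move outward by at most $\theta_0$ per unit length. Escape therefore requires a path much longer than its diameter. Lemma \ref{lem:length} excludes this, except across the boundedly many halvings of the speed.

For one function the lemma is elementary. The difficulty with a changing majority is that the errors $\theta$ may accumulate over arbitrarily many time scales. We control them in three steps. First, a window in which the monotonicity inequality for gradients is nearly an equality must be nearly straight. Second, at most times this near equality holds at all small scales simultaneously. Third, at such a time every supporting function is nearly at its running minimum, so it cannot have recovered value while in the minority. The multiscale argument is in the spirit of \citet{dorronsoro} and \citet{jones}. The exceptional times are handled by the self-improvement argument of \citet{gehring}, and the averaging over groups is the bucketing idea of \citet{karimireddy}, used here only in the analysis. See Appendices \ref{app:upper} and \ref{app:length}.

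\subsection{Summary: Trade-off in Estimating $f$ for Stability}\label{sec:summary}
Table \ref{tab} collects the results. A larger $\hf$ obliges the aggregator to follow smaller groups of agreeing clients. Two such groups always share an honest client exactly when $2\hf+f<n$. Each unit of the estimate thus uses up twice as much of the stability margin as an actual Byzantine client.
\begin{table}[h]
\centering
\caption{Can some $(\hf,\hat\kappa)$-robust aggregator always keep the loss of FedRo bounded?}\label{tab}
\begin{tabular}{lll}
\hline
Losses & Parameters & Answer\\\hline
P{\L} objective & $f\le\hf$ & Yes \citep{chen}\\
Convex & $f=0$ or $2\hf+f<n$ & Yes (Theorem \ref{thm:upper})\\
Convex & $f\ge1$, $2\hf+f\ge n$, $d\ge n+2$ & No (Theorem \ref{thm:lower})\\
Nonconvex & $\hf\ge1$, any $f\ge0$ & No (Theorem \ref{thm:nonconvex})\\\hline
\end{tabular}
\end{table}

\noindent\textbf{Comparison with Related Works: } Theorem 3 of \citet{chen} exhibits one aggregator that diverges under underestimation, using Byzantine messages that grow without bound. Theorem \ref{thm:lower} applies to every robust aggregator and uses bounded updates. One can also keep convex problems bounded by aggregating inside the convex hull of the honest updates. This requires $n>(d+1)f$ \citep{mendes}, whereas our condition does not involve $d$; see \citet{cambus} for other validity conditions. \citet{kuwa} confine the iterates by using an auxiliary point computed from the clients' minimizers. Our lower bounds concern FedRo, whose aggregator sees only the current updates, and do not apply to servers with such extra information. Finally, a condition of the same form as ours appears in two-threshold broadcast \citep{fitzi}, where the issue is agreement among the parties.

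\section{Conclusion}
Without the P{\L} condition, a large estimate of the number of Byzantine clients can itself cause divergence. For convex losses in high dimension and $f\ge1$, the boundary is exactly $2\hf+f=n$, and a gated mean is stable everywhere below it. For nonconvex losses, no positive estimate is safe. Practical constants for the gate and the exact boundary in low dimension remain open.

\appendix
\section{Proof of Theorem \ref{thm:nonconvex}}\label{app:nonconvex}
Let $m=n-f$, $\cH=[m]$, $a=\frac12\sqrt{\kappa^*(f)}\,G$, $b=2am/\hf$ and $\lambda=16b/L$. Let $\chi$ be the $\lambda$-periodic function that equals $0$ within distance $\lambda/16$ of $\lambda\mathbb Z$, equals $1$ at distance at least $\lambda/8$, and is linear in between. Its mean is $13/16$. For each integer $j\ge0$, assign the block $[j\lambda,(j+1)\lambda)$ to the clients $j+1,\ldots,j+\hf$ modulo $m$. Define $\ell_k(0)=0$ and
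\[
\ell_k'(w)=\begin{cases}-a+b\chi(w),&w\text{ is in a block assigned to }k,\\-a,&\text{otherwise.}\end{cases}
\]
Each derivative is $L$-Lipschitz. At every point, their variance is at most $b^2\frac{\hf}m(1-\frac{\hf}m)=G^2$. On $w<0$ the slope of $\ell_k$ is $-a$. On $w\ge0$ it is periodic with mean $-a+\frac{13}{16}\cdot2a\ge\frac a2$. Hence $\ell_k$ is coercive and $\ell_k(w)-\frac a2w$ is bounded below.

Let the Byzantine clients send the update $aH\gamma$. Since $aH\gamma\le a/L<\lambda/8$, the segment $[w_t,w_t+aH\gamma]$ meets $\{\chi>0\}$ in at most one block. So at least $m-\hf$ honest clients have slope $-a$ on the whole segment, and their update is also $aH\gamma$. Thus $n-\hf$ inputs coincide in every round, and $w_T=w_0+aH\gamma T$. The claim follows from $a^2/2=\kappa^*(f)G^2/8$.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\subsection{Normalization}\label{app:normal}
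Translate so that $w_0=0$, and let $\alpha=G/(2L)$. If losses $\ell_k$ are $1$-smooth with heterogeneity bound $2$, then the losses $L\alpha^2\ell_k(w/\alpha)$ are $L$-smooth with heterogeneity bound $G$. In the variable $w/\alpha$, FedRo has stepsize $\gamma L$ and aggregates gradients by the map $x\mapsto-\cA(-\gamma L\alpha x)/(\gamma L\alpha)$. This map is again $(\hf,\hat\kappa)$-robust, and it is translation-equivariant if $\cA$ is. We may therefore assume that $L=1$, $G=2$, $\gamma\le1$ and
\[
w_{t+1}=w_t-\gamma\cA(x_1,\ldots,x_n),\qquad x_k=\nabla\ell_k(w_t)\text{ for }k\in\cH.
\]

\subsection{The Escape Direction}
Put $N=n-\hf$, $M=\sqrt{\hat\kappa}+1$, $C=2M+2$ and $c=\frac14(1+MN)^{-2}$. Let $\eps\in(0,1/C]$, to be fixed below. The hypotheses imply $\hf\ge1$, so there are orthonormal vectors $e,e',e_0,e_1,\ldots,e_N$. Define
\[
g_k=e+\eps(e_0+Me'+e_k)\quad(k\le N),\qquad g_k=g_-:=-e+\eps e_0\quad(k>N),
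\]
and let $a=\cA(g_1,\ldots,g_n)$. The first $N$ vectors have variance at most $\eps^2$, so $a$ is within $(M-1)\eps$ of their mean. Therefore
\begin{equation}\label{eq:a}
\ip{e'}a\ge\eps,\qquad\|a-e\|\le C\eps,\qquad\|a+g_-\|\le C\eps.
\end{equation}
The vector $u_0=e'-M\sum_{i=1}^Ne_i$ is orthogonal to all $g_k$. For $i\in[N]$, the vector $e_i$ is orthogonal to all $g_k$ with $k\ne i$. Since $e'=u_0+M\sum_{i=1}^Ne_i$, one of $u_0,e_1,\ldots,e_N$ has inner product at least $\eps/(1+MN)$ with $a$. Normalize and negate it. We obtain an index $i\in[N]$ and a unit vector $u'$, orthogonal to $e$, to $e_0$ and to all $g_k$ with $k\ne i$, such that $\ip{u'}a\le-4c\eps$.

Let $u$ be the unit vector in the direction of $u'+\frac{2c}Ce_0$. By Eq.~(\ref{eq:a}),
\begin{equation}\label{eq:u}
u\perp e,\qquad\ip u{g_k}>0\ \ (k\ne i),\qquad\ip u{a+g_-}\le-c\eps.
\end{equation}

\subsection{The Losses and the Attack}
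Let the Byzantine set be any $f$-subset of $[N]$ containing $i$. Write $w=su+p$ with $p\perp u$, and define
\[
\Phi(w)=\tfrac12(-1-s)_+^2+\tfrac12(\|p\|-8)_+^2,\qquad\ell_k(w)=\ip{g_k}w+\Phi(w).
\]
The function $\Phi$ is half the squared distance to the convex set $\mathcal C=\{s\ge-1,\ \|p\|\le8\}$. So the losses are convex and $1$-smooth. The honest ones are coercive by Eq.~(\ref{eq:u}), and Assumption \ref{as:het} holds because $\|g_k\|\le2$. The Byzantine clients use two moves.

In \emph{move $+$}, each Byzantine client $k$ sends $g_k+\nabla\Phi(w_t)$. By robustness with $S=[N]$, the aggregate is within $C\eps$ of $\nabla\Phi(w_t)+e$. If $w_t\in\mathcal C$, it is exactly $a$.

In \emph{move $-$}, they all send $g_-+\nabla\Phi(w_t)$. Now $\hf+f\ge n-\hf$ inputs coincide, so the aggregate is exactly this vector. It is within $C\eps$ of $\nabla\Phi(w_t)-e$.

Starting from any point with $s\ge0$ and $\|p\|\le3$, they play the following cycle.

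\medskip\noindent\textbf{Drift.} Play $\lceil1/(C\gamma\eps)\rceil$ pairs of moves $(+,-)$. Inside $\mathcal C$, each pair adds $-\gamma(a+g_-)$ to the model. The completed pairs move the model by at most $2$ in total and increase $s$. The first move of a pair has length at most $2$ and changes $s$ by at most $C\eps\le1$. By induction, the model stays in $\mathcal C$. At the end $\|p\|\le5$, and by Eq.~(\ref{eq:u}) the coordinate $s$ has increased by at least $c/C$.

\medskip\noindent\textbf{Reset.} Consider the maps $F_\pm(p)=p-\gamma(\nabla\Phi(p)\pm e)$ on $u^\perp$. They are nonexpansive, being gradient steps on convex $1$-smooth functions. The map $F_-$ is gradient descent on $\frac12(\|p\|-8)_+^2-\ip ep$. This function is coercive, depends only on $\|p\|$ and $\ip ep$, and has the unique minimizer $9e$. From $\|p\|\le5$, its optimality gap after $j$ steps is at most $14^2/(2\gamma j)$. So there is an absolute constant $\tau$ such that $\lceil\tau/\gamma\rceil$ steps end within distance $1$ of $9e$. From $9e$, the map $F_+$ moves along the axis toward $0$ with steps of length between $\gamma$ and $2\gamma$. It reaches the segment $[-e,e]$ in at most $\lceil9/\gamma\rceil$ steps. By nonexpansiveness, the combined sequence maps $\{\|p\|\le5\}$ into $\{\|p\|\le2\}$.

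The Byzantine clients play the corresponding moves, of which there are at most $(\tau+11)/\gamma$. While $s\ge-1$, each move differs from $F_\pm$ by at most $C\gamma\eps$ and changes $s$ by at most $C\gamma\eps$. Fix $\eps$ so that $C\eps(\tau+11)\le c/(2C)$. This choice depends only on $n$ and $\hat\kappa$. Then the reset ends with $\|p\|\le3$ and loses at most $c/(2C)$ in $s$.

Each cycle increases $s$ by at least $c/(2C)$ and restores the starting conditions. Hence $s\to+\infty$ while $p$ stays bounded. By Eq.~(\ref{eq:u}), every honest loss tends to $+\infty$.\qed

\section{Proof of Theorem \ref{thm:necessary}}
Use the normalization of Appendix \ref{app:normal}. It suffices to find $\cH$ and vectors $g_1,\ldots,g_n$, with honest variance at most $4$, whose aggregate $a$ satisfies $\ip{g_k}a<0$ for all $k\in\cH$. Indeed, let $\mathcal C=\{-sa:s\ge0\}$ and $\ell_k(w)=\ip{g_k}w+\frac12\operatorname{dist}(w,\mathcal C)^2$. These losses satisfy Assumptions \ref{as:coer}--\ref{as:cvx}. If each Byzantine client $k$ always sends $g_k$, then $w_t=-t\gamma a$, and every honest loss diverges.

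\medskip\noindent\textbf{(Case 1): } Split the clients into at most $d+1$ groups of size at most $f$. Place the groups at the vertices of a simplex in the unit ball. Its facets have no common point, so the aggregate $a$ lies outside the facet opposite to some group. Choose a Byzantine set containing that group. By separation, there are a unit vector $u$ and $\eps>0$ with $\ip{g_k-a}u\ge2\eps$ for $k\in\cH$. Translate all inputs by $-a-\eps u$. The new aggregate is $-\eps u$, and each new honest vector has inner product at least $\eps$ with $u$.

\medskip\noindent\textbf{(Case 2): } For a unit vector $e$, let the honest vectors be $\eps e$ and the Byzantine vectors be $-e$. Since $\cA$ is also $(0,\hat\kappa)$-robust,
\[
n\ip ae\le(n-f)\eps-f+(1+\eps)\sqrt{\hat\kappa f(n-f)}.
\]
This is negative for small $\eps>0$, because $\hat\kappa<f/(n-f)$.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
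For nonempty $P\subset S$, the variance of $S$ is at least the variance between the groups $P$ and $S\setminus P$. This gives
\begin{equation}\label{eq:subset}
\|\bar x_P-\bar x_S\|^2\le\frac{|S|-|P|}{|P|}\,\sigma_S^2.
\end{equation}

\subsection{Proof of Item \ref{it:robust}}
Let $|S|=n-f'\ge n-\hf$. As in the analysis of Krum \citep{allouah,chen},
\[
\sigma^2\le\min_k\frac1{n-\hf}\sum_{i\in\mathcal N_k}\|x_i-x_k\|^2\le\frac1{|S|^2}\sum_{i,k\in S}\|x_i-x_k\|^2=2\sigma_S^2.
\]
The set $S\cap S^*$ has at least $n-f'-\hf$ elements and omits at most $\hf$ elements of each of $S$ and $S^*$. Two applications of Eq.~(\ref{eq:subset}) give $\|z-\bar x_S\|^2\le(1+\sqrt2)^2\kappa^*(f')\sigma_S^2\le6\kappa^*(f')\sigma_S^2$. Closing the gate changes the output by a vector of squared norm at most $2\rho\sigma_S^2$. This proves the robustness claim.

Now let $f=0$ and $\gamma\le1/L$. Convexity and smoothness give
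\[
\|w_t^{(k)}\|^2\le\|w_t\|^2-2\gamma[\ell_k(w_t^{(k)})-\ell_k(0)].
\]
So either $\|w_t^{(k)}\|\le\|w_t\|$, or $w_t^{(k)}$ lies in the bounded set $\{\ell_k\le\ell_k(0)\}$. The next iterate is $w_t$ or an average of some $w_t^{(k)}$. Hence the iterates stay in any ball about the origin that contains $w_0$ and these sets.

\subsection{Proof of Items \ref{it:stable} and \ref{it:gap}}
Take $\theta_0,C_1$ from Lemma \ref{lem:length} with parameter $\zeta/2$, and decrease $\theta_0$ so that $\theta_0\le\min(\frac12,\frac1{4C_1})$. Set $c_\zeta=\theta_0/2$ and $C_\zeta=2112/(\zeta\theta_0^2)$.

Let $m=n-f$, $q=(\hf+f)/n$ and $b=\max(1,\lfloor\frac1{16q}\rfloor)$, so that $1/b\le32q$. Let $\omega$ be uniform on $\cH^b$, and put $\psi_\omega=\frac1b\sum_{j=1}^b\ell_{\omega_j}$. Consider a round with output $z\ne0$, and write $\bar x_\omega=-\gamma\nabla\psi_\omega(w_t)$ for the mean of the updates indexed by $\omega$.

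The set $P=S^*\cap\cH$ has size at least $m-\hf>m/2>n/4$. The event $\omega\notin P^b$ has probability at most $b\hf/m\le\frac{1-\zeta}2$. For $b=1$ the last inequality follows from $2\hf\le m-\zeta n$, and for $b>1$ from $b\hf/m\le\frac18$. By Eq.~(\ref{eq:subset}), $\|\bar x_P-z\|^2\le4q\sigma^2$. Also $\sigma_P^2\le4\sigma^2$. Since the gate is open,
\[
\mathbb E\big[\|\bar x_\omega-z\|^2\,\big|\,\omega\in P^b\big]\le4q\sigma^2+\frac{4\sigma^2}b\le132q\sigma^2\le\frac{132}{C_\zeta}\|z\|^2.
\]
By Markov's inequality, $\|\bar x_\omega-z\|\le\frac{\theta_0}2\|z\|$ with probability at least $\frac12+\frac\zeta4$.

Delete the rounds with output $0$, and let $y$ traverse each remaining step at velocity $z/\gamma$. For each $\omega$ just described and each point $y$ on that step,
\[
\|\nabla\psi_\omega(y)+z/\gamma\|\le(\theta_0/2+\gamma L)\|z/\gamma\|\le\theta_0\|z/\gamma\|.
\]
Any two times thus have common supporters of probability at least $\zeta/2$. So every finite part of $y$ is a $(\zeta/2,\theta_0)$-path.

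Consider a part that starts on the sphere of radius $R$ and stays outside the open ball. By Eq.~(\ref{eq:inward}), on this part $\frac{d}{dt}\|y_t\|\le\theta_0r_t$ and $r_t\ge\nu/2$. Its initial speed is at most $2g_{\max}$. Cut it into stages, starting a new stage whenever the speed falls below half of the initial speed of the current stage. The number $J$ of stages satisfies $2^J\le8g_{\max}/\nu$. If a stage starts at norm $R'$ and has maximal norm $R''$, Lemma \ref{lem:length} gives
\[
R''\le R'+\theta_0C_1\cdot2R''\le R'+R''/2.
\]
So each stage at most doubles the norm, and $\|y_t\|\le2^JR\le\bar R$. This proves Item \ref{it:stable}.

By Eq.~(\ref{eq:inward}), the minimizers of $\ell_\cH$ have norm at most $R$. Hence convexity gives $\ell_\cH(w_t)-\ell^*\le2\bar R\|\nabla\ell_\cH(w_t)\|$. Item \ref{it:gap} follows by summing Eq.~(\ref{eq:descent}) with $\kappa=(12+8C_\zeta)\kappa^*(f)$ and applying the Cauchy--Schwarz inequality.\qed

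\section{Proof of Lemma \ref{lem:length}}\label{app:length}
Fix $\zeta$ and assume $\theta\le\frac13$. The symbol $C$ and the notation $O(\cdot)$ stand for absolute constants. No parameter below depends on the dimension, the path or the functions. A \emph{dyadic} number is an integer power of $2$. Definition \ref{def:path} is preserved by restriction to subintervals, by translations, and by rescaling time and space together with the functions.

Define
\[
D(s,t)=\ip{v_s-v_t}{y_t-y_s}+\theta(r_s+r_t)\|y_t-y_s\|.
\]
For any common supporter $\omega$ of $s$ and $t$,
\begin{equation}\label{eq:mono}
D(s,t)\ge\ip{\nabla\psi_\omega(y_t)-\nabla\psi_\omega(y_s)}{y_t-y_s}\ge0.
\end{equation}
For the window $I=[t-h,t+h]$, put
\[
E_h(t)=\frac1h\int_Ir^2,\qquad D_h(t)=\frac1{h^3}\iint_{I^2}D,\qquad a_h(t)=\frac{y_{t+h}-y_{t-h}}{2h}.
\]

\subsection{Supporting Lemmas for Lemma \ref{lem:length}}
\begin{lemma}\label{lem:flat}
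For all $\Lambda\ge1$ and $\beta>0$ there is $\delta>0$ with the following property. If $\theta\le\delta$ and a window of a $(\zeta,\theta)$-path satisfies $E_h(t)\le\Lambda^2$ and $D_h(t)\le\delta$, then
\begin{equation}\label{eq:flat}
\|y_s-y_t-(s-t)a_h(t)\|\le\beta h\qquad\text{for }|s-t|\le h.
\end{equation}
\end{lemma}
\begin{proof}
Rescale the window to $[0,1]$ and divide velocities by $\Lambda$. We may then assume $y_0=0$, $\int r^2\le1$ and $\iint D\le\delta$. It suffices to make $\tilde y_u=y_u-uy_1$ uniformly as small as we wish. Extend $y$ by constants outside $[0,1]$. Let $A\ge1$ and let $J\ge1$ be an integer.

For each $\omega$, take the supremum of the tangent affine functions of $\psi_\omega$ at those points of the path where $\|\nabla\psi_\omega\|\le2A$. Take $0$ if there is no such point. The resulting function is $2A$-Lipschitz and agrees with $\psi_\omega$ at those points. Let $\varphi_\omega(t)$ be its value at $y_t$, so that $|\varphi_\omega'|\le2Ar$ almost everywhere.

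Write $\square_\eta F(t)=F(t+\eta)-2F(t)+F(t-\eta)$. The map $F'\mapsto\eta^{-1}\square_\eta F$ has a Fourier multiplier bounded by $\min(|\eta\xi|,4/|\eta\xi|)$. By Plancherel's theorem, $\sum_{\eta\text{ dyadic}}\eta^{-2}\|\square_\eta F\|_2^2\le C\|F'\|_2^2$. Hence there is a dyadic $\eta\in[4^{-J},2^{-J}]$ for which
\[
b_\omega(t)=\frac{|\square_\eta\varphi_\omega(t)|+2A\|\square_\eta y(t)\|}\eta\qquad\text{satisfies}\qquad\int_0^1\mathbb E_\omega b_\omega(t)\,dt\le\frac{CA}{\sqrt J}.
\]
Put $V_t=(y_{t+\eta}-y_t)/\eta$, so that $\|V\|_2\le1$. Let $U=\{t\in[0,1):r_t\le A\}$.

Fix $s,t\in U$. Choose a common supporter $\omega$ for which $b_\omega(t)$ is at most $\zeta^{-1}$ times its expectation. Write $g_s=\nabla\psi_\omega(y_s)$ and
\[
B_s(u)=\varphi_\omega(u)-\varphi_\omega(s)-\ip{g_s}{y_u-y_s},
\]
and define $g_t,B_t$ in the same way. Both $B_s$ and $B_t$ are nonnegative on $\R$, and their second differences at $t$ are at most $\eta b_\omega(t)$ in absolute value. Moreover $B_t(t)=0$, and $B_s(t)\le B_s(t)+B_t(s)\le D(s,t)$ by Eq.~(\ref{eq:mono}). Every nonnegative function $B$ satisfies
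\[
|B(t+\eta)-B(t)|\le B(t)+|\square_\eta B(t)|.
\]
The increments of $B_s$ and $B_t$ over $[t,t+\eta]$ differ by $\eta\ip{g_t-g_s}{V_t}$. Therefore
\[
|\ip{v_s-v_t}{V_t}|\le\frac{D(s,t)}\eta+\frac2\zeta\mathbb E_\omega b_\omega(t)+2A\theta\|V_t\|.
\]
For $s\notin U$ and $t\in U$, the left side is at most $2r_s\|V_t\|$, and $\int_{r>A}r\le1/A$. Integration gives
\[
X:=\int_U\int_0^1|\ip{v_s-v_t}{V_t}|\,ds\,dt\le\frac\delta\eta+\frac{CA}{\zeta\sqrt J}+2A\delta+\frac2A.
\]
The kernel $k_u(s)=\mathbf 1_{s\le u}-u$ is bounded by $1$ and has integral zero on $[0,1]$. Thus $\tilde y_u=\int_0^1k_u(s)(v_s-v_t)\,ds$ for every $t$. Since $\|\tilde y_u\|\le1$ and $[0,1]\setminus U$ has measure at most $A^{-2}$, we get
\[
\int_0^1|\ip{\tilde y_u}{V_t}|\,dt\le X+1/A.
\]
Finally, $\|y_s-y_t\|\le|s-t|^{1/2}$ implies $\tilde y_u=\int_0^1k_u(t)V_t\,dt+O(\sqrt\eta)$. Hence $\|\tilde y_u\|^2\le X+1/A+C\sqrt\eta$. Choose $A$ large, then $J$ large, then $\delta$ small.
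\end{proof}

\begin{lemma}\label{lem:energy}
For every $\eps\in(0,1)$ there are $h_0\in(0,1)$ and $\theta_1>0$ with the following property. Let $y$ be a $(\zeta,\theta)$-path on $[0,1]$ with $\theta\le\theta_1$ and $\int r^2\le1$. Put $\bar r=\max_{0\le t\le1-h_0}\|y_{t+h_0}-y_t\|/h_0$. Then some $\cT\subset[0,1]$ of measure at least $1-\eps$ satisfies
\[
\int_\cT r^2\le\frac2\zeta\bar r^2+\eps.
\]
\end{lemma}
\begin{proof}
Extend $y$ by constants. By the Hardy--Littlewood maximal inequality, for $\Lambda^2=C/\eps\ge1$ the set
\[
\cT_0=\{t\in[\eps/4,1-\eps/4]:E_h(t)\le\Lambda^2\text{ for all }h>0\}
\]
has measure at least $1-3\eps/4$. On this set $r_t\le\Lambda$. The other parameters are chosen in the following order: a small $\beta\le1$, the number $\delta$ from Lemma \ref{lem:flat}, a large $K\ge2$, a dyadic $h_0\le\eps/(32K)$, and a small $\theta_1\le\delta$.

\medskip\noindent\textbf{Step 1: At most times, all small windows are nearly straight.} For dyadic $h\le2h_0$, let $\cB_h=\{t\in\cT_0:D_{h/2}(t)>\delta\}$ and
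\[
Q_h(t)=\frac1{h^4}\iint_{[-h,h]^2}\|y_{t+s}-y_{t+u}\|^2\,ds\,du.
\]
Differentiation and the Cauchy--Schwarz inequality give, for windows inside $[0,1]$,
\begin{equation}\label{eq:Q}
Q_h\le8E_h,\qquad hQ_h'\le-2D_h+16\theta E_h.
\end{equation}
Partition $\R$ into intervals $W$ of length $Kh$. Suppose that $W$ contains a point $t_0\in\cB_h$, and put $x=|\cB_h\cap W|/h$. The interval $[t_0-4Kh,t_0+4Kh]$ lies in $[0,1]$, and
\begin{equation}\label{eq:local}
\int_{t_0-3Kh}^{t_0+3Kh}E_h\le2\int_{t_0-4Kh}^{t_0+4Kh}r^2\le8Kh\Lambda^2.
\end{equation}
Since $D\ge0$, we have $D_h\ge\delta/8$ on the $h/2$-neighborhood of $\cB_h\cap W$. This neighborhood has measure at least $h\max(1,x)$. Integrating Eq.~(\ref{eq:Q}), we obtain for every $u\in W$
\[
Q_h(u-2Kh)-Q_h(u+2Kh)\ge\frac\delta4\max(1,x)-128\theta K\Lambda^2\ge\frac\delta8\sqrt x,
\]
provided $\theta_1$ is small enough. Let $\Gamma_h(u)=\sqrt{Q_h(u-2Kh)}-\sqrt{Q_h(u+2Kh)}$. Integrate the last inequality over $W$, factor the difference of squares, and apply Cauchy--Schwarz with Eqs.~(\ref{eq:Q}) and (\ref{eq:local}). The result is
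\begin{equation}\label{eq:bad}
|\cB_h\cap W|\le\frac{C\Lambda^2}{K\delta^2}\int_W\Gamma_h^2.
\end{equation}
The quantity $\sqrt{Q_h(u)}$ is a seminorm of the path. So $\Gamma_h(u)^2$ is at most $Q_h(u)$ computed for the path $t\mapsto y_{t-2Kh}-y_{t+2Kh}$. By Plancherel's theorem,
\[
\sum_h\int_\R\Gamma_h^2\le C\int_\R\|\widehat v(\xi)\|^2\sum_{h\text{ dyadic}}\min(1,|Kh\xi|^2)\min(1,|h\xi|^{-2})\,d\xi\le C\log K.
\]
Summing Eq.~(\ref{eq:bad}) gives $\sum_h|\cB_h|\le C\Lambda^2\log K/(K\delta^2)$, which is at most $\eps/4$ for large $K$. Let $\cT=\cT_0\setminus\bigcup_h\cB_h$. Then $|\cT|\ge1-\eps$, and Eq.~(\ref{eq:flat}) holds for all $t\in\cT$ and all dyadic $h\le h_0$.

\medskip\noindent\textbf{Step 2: Supporting functions are nearly at a running minimum.} Fix such $t$ and $h$. Write $a=a_h(t)$ and $\beta'=\Lambda\beta+\theta\Lambda^2$, and note that $\|a\|\le\Lambda$. The inequality $D(t,u)\ge0$ reads
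\[
\ip{v_t}{y_u-y_t}\ge\frac12\frac{d}{du}\|y_u-y_t\|^2-\theta(r_t+r_u)\|y_u-y_t\|.
\]
Integrating over $[t,t+h]$ and using Eq.~(\ref{eq:flat}) gives $\ip{v_t}a\ge\|a\|^2-O(\beta')$. Integrating over $[t-h,t]$ gives $\ip{v_t}a\le\|a\|^2+O(\beta')$. Let $\omega$ support $t$, and put $\phi(s)=\psi_\omega(y_s)$. By convexity and Eq.~(\ref{eq:flat}),
\[
\phi(s)\ge\phi(t)-(s-t)\|a_h(t)\|^2-C\beta'h\qquad\text{for }|s-t|\le h.
\]
Put $\eps'=2C\beta'$. For $s<t$, use the dyadic $h$ with $h/2<t-s\le h$. For $s>t$, use $h=h_0$ and $\|a_{h_0}(t)\|\le\bar r$. This gives
\begin{align}
\phi(s)&\ge\phi(t)-\eps'(t-s)&&\text{for }t-h_0\le s\le t,\label{eq:past}\\
\phi(s)&\ge\phi(t)-(\bar r^2+\eps')h_0&&\text{for }t\le s\le t+h_0.\label{eq:future}
\end{align}

\medskip\noindent\textbf{Step 3: Summation.} Split $[0,1]$ into cells of length $h_0$. Fix a cell and an $\omega$, and let $\cT_\omega$ be the set of times of $\cT$ in this cell that $\omega$ supports. Take $t_1<t_2$ in $\cT_\omega$, and let $F(t)=\phi(t)-\eps't$. The function $t\mapsto\min_{[t_1,t]}F$ is Lipschitz and nonincreasing. By Eq.~(\ref{eq:past}), it equals $F$ on $\cT_\omega\cap[t_1,t_2]$. Almost everywhere on that set, its derivative is therefore $F'\le-(1-\theta)r^2$. With Eq.~(\ref{eq:future}), we get
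\[
(1-\theta)\int_{\cT_\omega\cap[t_1,t_2]}r^2\le F(t_1)-F(t_2)\le(\bar r^2+2\eps')h_0.
\]
Let $t_1,t_2$ approach the ends of $\cT_\omega$, sum over the cells and average over $\omega$. Every time is supported with probability at least $\zeta$, so $\zeta\int_\cT r^2\le2\bar r^2+4\eps'$. Choosing $\beta$ and $\theta_1$ so that $4\eps'\le\zeta\eps$ completes the proof.
\end{proof}

\subsection{Remaining Proof of Lemma \ref{lem:length}}
Put $C_0=18/\zeta$. Choose $\lambda_0\ge1$ with $C_0\lambda_0^{-1/C_0}\le\frac1{16}$, and then $\eps>0$ with $(\lambda_0+C_0)\eps\le\frac1{16}$. Take $h_0,\theta_1$ from Lemma \ref{lem:energy}, and let $\theta=\theta_0=\min(\theta_1,\frac13,\frac{h_0}{6\sqrt{C_0}})$. We will show that
\begin{equation}\label{eq:boot}
\int_s^tr^2\le C_0r_s^2(t-s)\qquad\text{for all }s<t.
\end{equation}

\noindent\textbf{Self-improvement.} Suppose that Eq.~(\ref{eq:boot}) holds within some interval. Rescale that interval to $[0,1]$ with $r_0=1$, so that $\int r^2\le C_0$. By Eq.~(\ref{eq:mono}), almost everywhere,
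\[
\frac{d}{dt}\|y_t-y_0\|\le1+\theta(1+r_t),\qquad\frac{d}{dt}\|y_{t+h_0}-y_t\|\le\theta(r_t+r_{t+h_0}).
\]
Hence $\bar rh_0\le(1+\theta)h_0+3\theta\sqrt{C_0}$, which gives $\bar r\le2$.

For $\lambda\ge1$, let $Y(\lambda)=\int_0^1(r^2-\lambda)_+$. Each component of $\{r^2>\lambda\}$ is immediately preceded by times with $r_s^2\le\lambda$. Apply Eq.~(\ref{eq:boot}) from such a time, and let it approach the component. Summing over the components gives, for almost every $\lambda$,
\[
Y(\lambda)\le\int_{r^2>\lambda}r^2\le C_0\lambda\,|\{r^2>\lambda\}|=-C_0\lambda Y'(\lambda).
\]
Thus $\lambda^{1/C_0}Y(\lambda)$ is nonincreasing, and $Y(\lambda_0)\le C_0\lambda_0^{-1/C_0}\le\frac1{16}$. Apply Lemma \ref{lem:energy} to $y/\sqrt{C_0}$. The complement of $\cT$ contributes at most $\lambda_0\eps+Y(\lambda_0)$ to $\int r^2$. Therefore
\begin{equation}\label{eq:improved}
\int_0^1r^2\le\frac2\zeta\bar r^2+C_0\eps+\lambda_0\eps+\frac1{16}\le\frac2\zeta\bar r^2+\frac18\le\frac{C_0}2.
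\end{equation}

\noindent\textbf{Continuation.} Return to the original path on $[0,\tau]$. The speeds on adjacent linear pieces differ by a factor of at most $\frac{1+\theta}{1-\theta}\le2$. To see this, take common supporters of a vertex and of times approaching it from the left, and use that the family is finite and its gradients are continuous.

Let $\tau^*$ be the largest time such that Eq.~(\ref{eq:boot}) holds within $[0,\tau^*]$. It is positive, because the speed is constant on the first piece. By Eq.~(\ref{eq:improved}), the inequality holds within $[0,\tau^*]$ with constant $C_0/2$. Suppose $\tau^*<\tau$, and let $t$ be slightly larger than $\tau^*$. For $s$ near $\tau^*$, the inequality holds with constant $4$. For the other $s$, both $t-s$ and $r_s$ are bounded away from zero, so it holds with constant $C_0$ by continuity in $t$. This contradicts the choice of $\tau^*$. Hence Eq.~(\ref{eq:boot}) holds on the whole path.

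\medskip\noindent\textbf{Conclusion.} Rescale the whole path to $[0,1]$ with $r_0=1$. Its length is at most $\sqrt{C_0}$. Since $r_t\ge\frac12$, Eq.~(\ref{eq:improved}) gives $\bar r^2\ge\zeta/16$, so its diameter is at least $h_0\sqrt\zeta/4$. The lemma follows with $C_1=4\sqrt{C_0/\zeta}/h_0$.\qed

\end{document}
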